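# Optimal worst-case decay under boundary control for 1D parabolic equations with nonlocal nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Zhang proved local rapid boundary stabilization of 1D parabolic equations for every nonlinearity $f$, possibly nonlocal, that is Lipschitz on bounded sets and satisfies $\|f(y)\|_{L^2}\le c(\|y\|_{L^\infty})\|y\|_{H^1}$ with $c(0^+)=0$. We determine how far their decay estimate can be improved for the worst $f$ with a given modulus $c$. All these equations are locally null controllable if and only if
$$\int_0\frac{ds}{s\,|\log s|\,|\log c(s)|}<\infty .$$
When the integral diverges, we construct a nonlocal $f$ for which every bounded trajectory with nonzero initial state obeys an explicit lower bound at large times, whatever the control. For small data, open-loop controls show that the constant in this bound is sharp. In particular, under the hypothesis of Xiao and Zhang alone, open-loop controls give small data the decay $\exp(-e^{\delta t})$ for every $\delta$, and $\delta t$ cannot be replaced by any superlinear function.

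## 1. Introduction

### 1.1. Motivation

A control system is rapidly stabilizable when feedback can give it any prescribed exponential decay rate. For parabolic equations this is often a step towards a stronger property. For the heat equation, Coron and Nguyen [3] and Xiang [15] let the rate grow with time and thereby reach zero in finite time. For abstract linear systems, however, rapid stabilizability is strictly weaker than null controllability [9].

Building on the modal decomposition approach of Coron and Trélat [4], Xiao and Zhang [17] proved local rapid boundary stabilization for a large class of nonlinear 1D equations. Their hypothesis does not require the nonlinearity to be local, and its relative size may vanish arbitrarily slowly at the origin. For the Allen–Cahn equation, Xiang, Xiao and Zhang [16] have since made the construction quantitative and deduced local null controllability and finite-time stabilization. This raises the question of how much improvement the original hypothesis allows.

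The usual methods do not answer it. The source term method of Liu, Takahashi and Tucsnak [10] (see also [11]) transfers null controllability from the linearization when the nonlinearity has superlinear power size. A nonlocal equation of this kind is treated in [8]. Classical Carleman estimates [7] absorb local terms with bounded coefficients, but not nonlocal terms. Linear nonlocal terms have been studied for analytic kernels [6] and for kernels that vanish exponentially at the final time [2].

Linear nonlocal terms can also destroy controllability, through a failure of the Fattorini–Hautus test (see [13]). The nonlinear obstructions of Beauchard and Marbach [1] likewise involve a linearization that is not controllable. Under the hypothesis of [17], by contrast, the linearization is null controllable in any time.

We show that there is nevertheless a limit to the speed of decay, and we compute it.

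### 1.2. Main results

We work with the system of [17],
$$
\begin{cases}
\partial_t y=\partial_x(a(x)\partial_x y)+b(x)y+qy+f(y), & t>0,\ x\in(0,1),\\
y(t,0)=u(t),\quad y(t,1)=0, & t>0,\\
y(0,\cdot)=y_0,
\end{cases}\tag{1.1}
$$
where $a\in C^2([0,1])$ is positive, $b\in C([0,1])$ is negative and $q\in\mathbb R$. Put
$$\ell=\int_0^1a(x)^{-1/2}\,dx .$$
A *modulus* is a continuous, strictly increasing function $c$ on $[0,\infty)$ with $c(0)=0$. The hypothesis of [17] is that the following holds for some modulus.

**(H$_c$)** The map $f:H^1(0,1)\to L^2(0,1)$ is Lipschitz on bounded sets, and
$$\|f(y)\|_{L^2}\le c(\|y\|_{L^\infty})\|y\|_{H^1}\qquad\forall y\in H^1(0,1).$$

By [17, Theorem 1.1], for each $\delta>0$ there is a linear feedback $\dot u=ku+\mathcal Ky$ that gives $\|y(t)\|_{H^1}\le Me^{-\delta t}\|y_0\|_{H^1}$ for all small $y_0\in H^1_0(0,1)$.

A *trajectory* is a continuous function $y$ from $[0,T]$ or $[0,\infty)$ into $H^1(0,1)$ that solves the equation in distributions and vanishes at $x=1$. Its control is $u=y(\cdot,0)$, which may be generated in any way.

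Fix $r_0\in(0,1/e]$ with $c(r_0)\le1/e$, and define
$$
I_c(r)=\int_r^{r_0}\frac{ds}{s\,|\log s|\,|\log c(s)|},\qquad 0\le r\le r_0 .
$$
When $I_c(0)=\infty$, let $D_c:[0,\infty)\to(0,r_0]$ be the inverse function of $I_c$. Our main result is the following lower bound.

**Theorem 1.1.** *Let $c$ be a modulus with $I_c(0)=\infty$.*

*(i) There is an $f$ satisfying (H$_c$), globally Lipschitz from $H^1$ to $L^2$, with the following property. For every trajectory on $[0,\infty)$ that is bounded in $L^2$ and has $y_0\ne0$, and every $\gamma>8/\ell^2$,*
$$\|y(t)\|_{L^2}\ge D_c(\gamma t)\qquad\text{for all sufficiently large }t .$$

*(ii) There is an $f$ satisfying (H$_c$) for which no trajectory with $y_0\ne0$ reaches zero in finite time. It has the form $f(y)=\zeta(\|y\|_{L^2})g$, it is $C^1$ and globally Lipschitz from $L^2$ to $L^2$, and $f'(0)=0$.*

Both the integral condition and the constant $8/\ell^2$ are sharp.

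**Theorem 1.2.** *Let $f$ satisfy (H$_c$).*

*(i) Suppose that $I_c(0)=\infty$ and $0<\gamma<8/\ell^2$. There are $\rho,M>0$ such that every $y_0\in H^1_0(0,1)$ with $\|y_0\|_{H^1}\le\rho$ is the initial state of a trajectory with*
$$\|y(t)\|_{H^1}\le M\,D_c(\gamma t)\,\|y_0\|_{H^1}\qquad\forall t\ge0 .$$

*(ii) Suppose that $I_c(0)<\infty$ and $T>0$. There are $\rho,M>0$ such that every $y_0\in H^1_0(0,1)$ with $\|y_0\|_{H^1}\le\rho$ is the initial state of a trajectory with $y(T)=0$ and $\sup_t\|y(t)\|_{H^1}\le M\|y_0\|_{H^1}$.*

*The constants depend on $f$ only through $c$.*

When nothing is known about $c$, the optimal decay is doubly exponential.

**Corollary 1.3.** *(i) Let $f$ satisfy (H$_c$) for some $c$. There are $\rho>0$ and constants $M_\delta$ such that every $y_0\in H^1_0(0,1)$ with $\|y_0\|_{H^1}\le\rho$ is the initial state of a trajectory with*
$$\|y(t)\|_{H^1}\le M_\delta\exp(-e^{\delta t})\|y_0\|_{H^1}\qquad\forall t\ge0,\ \forall\delta>0 .$$

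*(ii) Let $\theta(t)/t\to\infty$ as $t\to\infty$. There is an $f$ satisfying (H$_c$) for some $c$ such that every $L^2$-bounded trajectory on $[0,\infty)$ with $y_0\neq0$ satisfies $\|y(t)\|_{L^2}\ge\exp(-e^{\theta(t)})$ for large $t$.*

We add three comments.

**Remark 1.4.** Theorem 1.1 applies to every control, and hence to every feedback law. Its examples are rapidly stabilizable by [17], but cannot be stabilized in finite time. Part (ii) also shows that null controllability of the linearization does not imply local null controllability for $C^1$ nonlinearities. Section 5.2 gives an explicit example.

**Remark 1.5.** Our examples are nonlocal, as (H$_c$) permits, and we claim no lower bound for pointwise nonlinearities. The controls in Theorem 1.2 are open-loop and depend on $f$ and $y_0$; we do not realize them by feedback. The endpoint $\gamma=8/\ell^2$ is not decided.

**Remark 1.6.** The following heuristic guides the proofs. The adjoint heat equation has solutions resembling $e^{R-\beta(1-x)^2}\sin(K(1-x))$, with $\dot R=K^2$ and $\dot K=4\beta K$. The control sees them only through the factor $e^{-\beta}$. At amplitude $e^{-R}$, a nonlinear source with the right sign outweighs the control if $c(e^{-R})\gg e^{-\beta}$. This suggests the limiting law $\ddot R=8\,|\log c(e^{-R})|\,\dot R$.

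Testing against solutions concentrated far from the control is classical in lower bounds for control costs (see [12]). Here their frequency increases with time, and a modal correction removes the control term exactly. Theorem 1.2 combines a commutator computation with Gaussian weights, in the spirit of [5], with the duality method of [7] and the treatment of $f$ as a source [10].

Section 2 collects the preliminaries. Sections 3 and 4 prove Theorems 1.1 and 1.2. Section 5 contains the applications, and the Appendix proves a cancellation lemma.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and $\|\cdot\|_\infty$ for the supremum norm. The positive constant $C$ may change from line to line. The notation $X\asymp Y$ means $X/C\le Y\le CX$.

For $R\ge R_0:=-\log r_0$, set
$$
\omega(R)=-\log c(e^{-R}),\qquad \Theta(R)=I_c(e^{-R})=\int_{R_0}^R\frac{d\sigma}{\sigma\,\omega(\sigma)} .
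$$
The function $\omega\ge1$ is continuous, strictly increasing and unbounded. Multiplying $R$ by a fixed constant changes $\Theta(R)$ by $O(1)$.

**Lemma 2.1.** *Let $\tilde c(r)=C_1c(C_2r)$ with $C_1,C_2>0$. Then $I_{\tilde c}(0)=\infty$ if and only if $I_c(0)=\infty$. In that case, if $\gamma'>\gamma>0$, then $D_{\tilde c}(\gamma't)\le D_c(\gamma t)$ for large $t$. The same holds with $c$ and $\tilde c$ exchanged.*

*Proof.* After the substitution $s'=C_2s$, the ratio of the two integrands tends to $1$ at the origin. This gives the first claim. In the divergent case it also gives $I_{\tilde c}(r)/I_c(r)\to1$ as $r\to0$, because $I_c(C_2r)-I_c(r)\to0$. Now take $r=D_{\tilde c}(\gamma't)$. ∎

### 2.2. The Sturm–Liouville operator

Consider the Liouville transformation
$$
\xi=\ell^{-1}\int_0^xa^{-1/2},\qquad (Uy)(\xi)=\ell^{1/2}a(x)^{1/4}y(x).
$$
It is unitary on $L^2$ and is an isomorphism of $H^1$ and of $L^\infty$. In the time variable $t/\ell^2$, and after renaming the variables and data, (1.1) becomes
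$$
y_t=y_{xx}-V(x)y+qy+f(y),\qquad y(t,0)=u(t),\quad y(t,1)=0 .\tag{2.1}
$$
Here $V\in C([0,1])$, and the Dirichlet operator $A=-\partial_x^2+V$ is positive.

The transformation and its inverse replace a modulus $c$ by $Cc(C\,\cdot)$. By Lemma 2.1, it therefore suffices to prove both theorems for (2.1), with $\ell=1$. For the same reason, in Theorem 1.1 it suffices to construct $f$ with modulus $Cc(C\,\cdot)$, where $C$ does not depend on $c$.

Let $\lambda_n=k_n^2$, with $0<k_1<k_2<\cdots$, be the eigenvalues of $A$. Choose orthonormal eigenfunctions $\varphi_n$ with $d_n:=\varphi_n'(0)>0$. Let $\phi(\cdot,k)$ solve $-\phi''+V\phi=k^2\phi$ with $\phi(0)=0$ and $\phi'(0)=1$, and put $E(k)=k\,\phi(1,k)$.

**Lemma 2.2** ([14, Chapters 1 and 2]). *We have $k_n=n\pi+O(1/n)$ and $d_n\asymp k_n$. The function $E$ is entire, its zeros are $0$ and $\pm k_n$, and they are simple. As $|k|\to\infty$,*
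$$E(k)=\sin k+O\big(e^{|\operatorname{Im}k|}/|k|\big).$$

Cauchy's estimate gives $E'(k_n)=(-1)^n+O(1/n)$. The sign of $E'$ alternates at consecutive real zeros, so
$$(-1)^nE'(k_n)\asymp1\qquad\text{for all }n\ge1.\tag{2.2}$$

Along a trajectory of (2.1), the modes $y_n=\langle y,\varphi_n\rangle$ are $C^1$ and satisfy
$$\dot y_n=(q-\lambda_n)y_n+d_nu+f_n,\qquad f_n=\langle f(y),\varphi_n\rangle.\tag{2.3}$$

For $y\in H^1(0,1)$, let $\mathcal Dy$ be the solution of $-h''+Vh=0$ with the same boundary values as $y$. Put $w_n(y)=\langle y-\mathcal Dy,\varphi_n\rangle$. Since $y-\mathcal Dy\in H^1_0=D(A^{1/2})$,
$$\sum_nk_n^2w_n(y)^2\le C\|y\|_{H^1}^2,\qquad |w_n(y)|\le C\|y\|_\infty.\tag{2.4}$$
Along a trajectory, integration by parts gives $w_n=y_n-d_nu/\lambda_n$.

### 2.3. Linear null controllability

**Lemma 2.3** ([7]). *Let $W\in L^\infty(0,2)$ and $T>0$. There is a bounded linear map $z_0\mapsto G$ from $L^2(0,2)$ to $L^2((0,T)\times(1,2))$ such that the solution of*
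$$z_t-z_{xx}+Wz=G\mathbf 1_{(1,2)},\qquad z(t,0)=z(t,2)=0,\qquad z(0)=z_0$$
*satisfies $z(T)=0$.*

## 3. Proof of Theorem 1.1

We first define the two nonlinearities. We then construct a functional whose growth the control cannot prevent, and use it to bound the time needed to pass from one amplitude to another.

### 3.1. Design of the nonlinearities

Let $\zeta(s)=\int_0^s\min\{c(\sigma),1\}\,d\sigma$. This function is $C^1$ and $1$-Lipschitz, with $\zeta'(0)=0$ and $\zeta(s)\le s\,c(s)$. Moreover,
$$\zeta(s)\ge\tfrac12c(r)\,s\qquad\text{if }0<r\le r_0\text{ and }s\ge2r.\tag{3.1}$$
Put $s_n=(-1)^{n-1}$ and $g=\sum_ns_nk_n^{-1}\varphi_n\in L^2(0,1)$. Define
$$
f^\sharp(y)=\zeta(\|y\|_\infty)\,g+\sum_ns_nk_n\,\zeta(|w_n(y)|)\,\varphi_n,\qquad f^\flat(y)=\zeta(\|y\|)\,g.\tag{3.2}
$$

By (2.4), both maps are globally Lipschitz from $H^1$ to $L^2$. Both are bounded in $L^2$ by $Cc(C\|y\|_\infty)\|y\|_{H^1}$, with $C$ depending only on $V$. The map $f^\flat$ is also $C^1$ and globally Lipschitz on $L^2$, with zero derivative at the origin. We use $f^\sharp$ for part (i) and $f^\flat$ for part (ii). In both cases $s_nf_n\ge0$ for every $n$.

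To treat the two cases together, set
$$
\omega_*(S)=\begin{cases}\omega(2S)&\text{if }f=f^\sharp,\\ \omega(2S)+3\log S&\text{if }f=f^\flat.\end{cases}
$$

### 3.2. A functional that the control cannot decrease

Let $\beta$ be a large constant. Let $R(t)$ solve $\dot R=8\beta R$ on a time interval where $R\ge\beta^4$. Put $K=\sqrt{8\beta R}$, so that $\beta^{5/2}\le K\le R$. Define
$$
\psi(k)=\frac{k^2}{8\beta}\Big(1+2\log\frac Kk\Big),\qquad m_n=\frac{e^{\psi(k_n)}}{|E'(k_n)|},\qquad \eta=\frac{\sum_ns_nm_n}{\sum_nm_n}.
$$
Since $\dot K=4\beta K$, we have $\dot m_n=\lambda_nm_n$. The definition of $\eta$ and its time derivative give
$$
\sum_n(s_n-\eta)m_n=0,\qquad \sum_n(s_n-\eta)\lambda_nm_n=\dot\eta\sum_nm_n.\tag{3.3}
$$
The following lemma is proved in the Appendix. Its first estimate justifies all termwise differentiations.

**Lemma 3.1.** *For large $\beta$, and with $C$ depending only on $V$,*
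$$
m_n\le Ce^{R-(k_n-K)^2/(8\beta)},\qquad \sum_nm_n+K^{-1}\sum_nk_nm_n\le C\beta^{1/2}e^R,\tag{3.4}
$$
$$|\eta|+K^{-1}|\dot\eta|\le C\beta^2e^{-\beta}.\tag{3.5}$$
*At each time there is an index $n_*$ with $|k_{n_*}-K|\le\pi$ and $m_{n_*}\ge e^R/C$.*

Along a trajectory, set
$$
(p_n,v_n)=\begin{cases}(\lambda_nm_n/d_n,\ w_n)&\text{if }f=f^\sharp,\\ (m_n/d_n,\ y_n)&\text{if }f=f^\flat,\end{cases}
\qquad J=\sum_n(s_n-\eta)p_ny_n .
$$
We have $K\beta^{1/2}\le\sqrt8R^{3/4}$. Hence (3.4) gives, for large $\beta$,
$$|J|\le Re^R\|y\|.\tag{3.6}$$

**Lemma 3.2.** *For each $\kappa>1$ there is $\beta_0$ with the following property. Suppose that $\beta\ge\beta_0$ and $\kappa\,\omega_*(S)\le\beta$. Then, at every time when $\beta^4\le R\le S$ and $\|y\|\ge e^{-S}$,*
$$\dot J-qJ\ge e^{R-\beta}\|y\|.\tag{3.7}$$

*Proof.* **Step 1. Removal of the control term.** By (2.3),
$$
\dot J-qJ=\sum_n(s_n-\eta)p_nf_n-\dot\eta\sum_np_ny_n+u\sum_n(s_n-\eta)p_nd_n .
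$$
By (3.3), the last sum is zero for $f^\flat$. For $f^\sharp$ it equals $\dot\eta\sum_np_nd_n/\lambda_n$. In both cases the last two terms add up to $-\dot\eta\sum_np_nv_n$. Since $|\eta|\le1/2$ and $s_nf_n\ge0$,
$$
\dot J-qJ\ge\frac12\sum_np_n|f_n|-|\dot\eta|\sum_np_n|v_n|.\tag{3.8}
$$
Put $r=e^{-2S}$. For large $\beta$ we have $r\le r_0$ and $\|y\|\ge2r$.

**Step 2. The case of $f^\flat$.** The hypothesis gives $c(r)\ge S^3e^{-\beta/\kappa}\ge K^3e^{-\beta/\kappa}$. By (3.1), the index $n_*$ contributes to the first term of (3.8) at least
$$C^{-1}K^{-2}e^Rc(r)\|y\|\ge C^{-1}Ke^{R-\beta/\kappa}\|y\|.$$
By (3.4) and (3.5), the subtracted term is at most $CK\beta^3e^{R-\beta}\|y\|$. Since $\kappa>1$, this proves (3.7) for large $\beta$.

**Step 3. The case of $f^\sharp$.** Now $c(r)\ge e^{-\beta/\kappa}$ and $p_n\asymp k_nm_n$. Write $Y=\|y\|_\infty\ge\|y\|$. Then
$$|f_n|=k_n^{-1}\zeta(Y)+k_n\zeta(|w_n|).$$
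At $n=n_*$, the first summand contributes at least $C^{-1}e^{R-\beta/\kappa}Y$ to (3.8). For the subtracted term we distinguish three kinds of indices.

- If $k_n\ge K/2$ and $|w_n|\ge2r$, then
$$\tfrac12k_n\zeta(|w_n|)\ge\tfrac18Ke^{-\beta/\kappa}|w_n|\ge|\dot\eta||w_n|.$$
These indices are absorbed by the second summand of $|f_n|$.
- The indices with $|w_n|<2r$ contribute at most $CK^2\beta^3e^{R-\beta}r$. Here $K^2r\le S^2e^{-2S}\le e^{-S}\le Y$.
- There are at most $CK$ indices with $k_n<K/2$. For these, (3.4) gives $p_n\le CKe^{3R/4}$. By (2.4), they contribute at most $CK^3\beta^2e^{3R/4-\beta}Y$. Here $K^3\le R^3\le Ce^{R/4}$.

Therefore
$$\dot J-qJ\ge\big(C^{-1}e^{-\beta/\kappa}-C\beta^3e^{-\beta}\big)e^RY,$$
which gives (3.7) for large $\beta$. ∎

### 3.3. The lower bound

Fix $\kappa>1$ and a trajectory on $[0,\infty)$ with $y_0\ne0$ and $N:=\sup_t\|y(t)\|<\infty$. Define the nondecreasing function
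$$\tau(S)=\inf\{t\ge0:\|y(t)\|\le e^{-S}\}\in[0,\infty].$$

**Lemma 3.3.** *There is $\beta_1$, depending on $\kappa$ and on the trajectory, such that*
$$\tau(S)\ge\tau(S_1)+\frac1{8\beta}\log\frac S{10S_1}$$
*whenever $\beta\ge\beta_1$, $S\ge S_1\ge\beta^4$ and $\kappa\,\omega_*(S)\le\beta$.*

*Proof.* We may assume that $S>10S_1$ and that $t_2:=\tau(S)$ is finite. Put
$$
t_1=\tau(S_1),\qquad t_0=t_1-\frac{\log5}{8\beta},\qquad R(t)=5S_1e^{8\beta(t-t_1)} .
$$
Thus $R(t_0)=S_1$. We have $\|y(t)\|\ge\|y_0\|/2$ on a fixed initial interval, so $t_0>0$ if $\beta_1$ is large.

The claim is equivalent to $R(t_2)\ge S/2$. Suppose instead that $R(t_2)<S/2$. Then Lemma 3.2 applies on $[t_0,t_2]$, so $\tilde J=e^{-q(t-t_0)}J$ is nondecreasing there. Taking $8\beta\ge|q|$, we also have
$$e^{|q|(t-t_0)}\le R(t)/S_1\qquad\text{for }t\ge t_0.$$

The time interval on which $4S_1\le R\le5S_1$ has length at least $1/(40\beta)$. It ends at $t_1$, so $\|y\|\ge e^{-S_1}$ on it. Integrating (3.7) and using (3.6) at $t_0$, we obtain
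$$
\tilde J(t_2)\ge\frac{e^{3S_1-\beta}}{200\beta}-NS_1e^{S_1}\ge1
$$
for large $\beta_1$. On the other hand, (3.6) at $t_2$ gives
$$\tilde J(t_2)\le R(t_2)^2e^{R(t_2)-S}\le S^2e^{-S/2}<1.$$
This is a contradiction. ∎

*Proof of Theorem 1.1.* For large integers $j$, define $\Sigma_j\ge1$ by $\omega_*(\Sigma_j)=\kappa^j$. Given $S\in[\Sigma_j,\Sigma_{j+1}]$, apply Lemma 3.3 with $\beta=\kappa^{j+2}$ and $S_1=\beta^4\Sigma_j$. This gives
$$
\tau(S)\ge\tau(\Sigma_j)+\frac{\log(S/\Sigma_j)}{8\kappa^{j+2}}-\frac{\log(10\kappa^{4j+8})}{8\kappa^{j+2}} .
$$
If $S<S_1$, the same inequality follows from the monotonicity of $\tau$.

The last terms are summable in $j$, and $\omega_*\ge\kappa^j$ on $[\Sigma_j,\Sigma_{j+1}]$. Summation gives
$$
\tau(S)\ge\frac1{8\kappa^2}\int_{R_0}^S\frac{d\sigma}{\sigma\,\omega_*(\sigma)}-C\qquad\forall S\ge R_0,\tag{3.9}
$$
with $C$ independent of $S$.

(i) For $f^\sharp$, the integral in (3.9) equals $\Theta(S)+O(1)$. Given $\gamma>8$, choose $\kappa$ with $8\kappa^2<\gamma$. Take $S=-\log D_c(\gamma t)$, so that $\Theta(S)=\gamma t$. Then $\tau(S)>t$ for large $t$, and hence $\|y(t)\|>D_c(\gamma t)$.

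(ii) A trajectory that vanishes at time $T$ can be continued by zero. It is then bounded, and $\tau(S)\le T$ for all $S$. By (3.9), it suffices to show that
$$\int^\infty\frac{ds}{W(s)+3s}=\infty,\qquad\text{where }W(s)=\omega(2e^s).$$
The function $W$ is increasing, and $\int^\infty ds/W=\infty$ by hypothesis. If $W(s)\ge s$ for all large $s$, the claim follows by comparison. Otherwise there are arbitrarily large $s$ with $W(s)<s$. For each of them the integral over $[s/2,s]$ is at least $1/8$, so the integral again diverges. ∎

## 4. Proof of Theorem 1.2

We choose weights adapted to $c$, solve the linear problem in the weighted spaces, and conclude by a fixed point.

In this section we replace $x$ by $1-x$, so that the control acts at $x=1$. Fix $\gamma_1\in(0,8)$ and $L>1$. For part (i), choose them so that $\gamma<\gamma_1L^{-3}$. Extend $V$ by zero to $x>1$, and put
$$P=\partial_t-\partial_x^2+V-q,\qquad P^*=-\partial_t-\partial_x^2+V-q .$$

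### 4.1. A weighted estimate

Let $\omega_1(R)=\min\{L^{-3}\omega(R/2),R^{1/8}\}$. For $R\ge R_1:=2eR_0$, define
$$
B(R)=\int_{R/e}^R\omega_1(\sigma)\frac{d\sigma}\sigma,\qquad \Omega(R)=R_1B(R_1)+\int_{R_1}^RB(\sigma)\,d\sigma .
$$
Then $B$ is $C^1$, with $\omega_1(R/e)\le B(R)\le\omega_1(R)$ and $0\le B'(R)\le R^{-7/8}$. Also $\Omega\le RB$ and $\Omega(R)/R\to\infty$. Furthermore,
$$
0\le\frac1\Omega-\frac1{RB}\le\frac{RB-\Omega}{\Omega^2}=-\Big(\frac R\Omega\Big)',
$$
$$
\frac{L^3}{\omega(R/2)}\le\frac1{B(R)}\le\frac{L^3}{\omega(R/(2e))}+\Big(\frac eR\Big)^{1/8}.
$$
Together these inequalities give
$$\int_{R_1}^R\frac{d\sigma}{\Omega(\sigma)}=L^3\Theta(R)+O(1).\tag{4.1}$$

Let $R(t)$ solve $\dot R=\gamma_1\Omega(R)$ with $R(0)=R_2$, where $R_2$ is large. We consider it on $(-t_0,T_*)$, where $R(-t_0)=R_2/2$ and $R(t)\to\infty$ as $t\to T_*$. By (4.1), there are two cases.

- If $I_c(0)=\infty$, then $T_*=\infty$ and $\Theta(R(t))=\gamma_1L^{-3}t+O(1)$.
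- If $I_c(0)<\infty$, then $T_*$ is finite and tends to $0$ as $R_2\to\infty$. We then require $T_*\le T$.

Put $\mu=\dot R$ and $\beta=B(R)$; both now depend on time. For large $R_2$,
$$
\begin{gathered}
\dot\mu=\gamma_1\beta\mu,\qquad R\le\mu\le8R^{9/8},\qquad 1\le\beta\le R^{1/8},\\
0\le\dot\beta\le8R^{1/4},\qquad L^3\beta\le\omega(R/2).
\end{gathered}\tag{4.2}
$$
Moreover, $\inf_t\beta\to\infty$ as $R_2\to\infty$.

Let $Q=(-t_0,T_*)\times(0,L)$ and
$$\Phi=R+\tfrac12\log\mu-\beta x^2 .$$
Let $\mathcal T$ be the space of smooth functions that have compact support in $(-t_0,T_*)\times[0,L)$ and vanish at $x=0$.

**Lemma 4.1.** *If $R_2$ is large enough, then*
$$\|e^{-R}\phi\|_{L^2(Q)}\le\|e^{-\Phi}P^*\phi\|_{L^2(Q)}\qquad\forall\phi\in\mathcal T .$$

*Proof.* With $z=e^{-\Phi}\phi$, a direct computation gives
$$
-e^{-\Phi}P^*\phi=(z_{xx}+\mu z)+(z_t-4\beta xz_x+2\beta z)+hz,
$$
where
$$h=(\gamma_1/2-4)\beta+(4\beta^2-\dot\beta)x^2+q-V.$$
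By (4.2), $|h|\le CR^{1/4}\le C\mu^{1/2}$, with $C$ independent of $R_2$.

The following integrations by parts over $Q$ produce no boundary terms:
$$
\begin{aligned}
2\iint(z_{xx}+\mu z)\,z_t&=-\iint\dot\mu z^2,\\
2\iint(z_{xx}+\mu z)(-4\beta xz_x)&=\iint4\beta(z_x^2+\mu z^2),\\
2\iint(z_{xx}+\mu z)(2\beta z)&=\iint4\beta(-z_x^2+\mu z^2).
\end{aligned}
$$
Their sum is $(8-\gamma_1)\iint\beta\mu z^2$. Hence
$$
\|e^{-\Phi}P^*\phi\|_{L^2(Q)}\ge\Big(\sqrt{(8-\gamma_1)\inf\beta}-C\Big)\|\mu^{1/2}z\|_{L^2(Q)} .
$$
The bracket exceeds $1$ for large $R_2$. Finally, $\mu^{1/2}|z|=e^{-R+\beta x^2}|\phi|\ge e^{-R}|\phi|$. ∎

### 4.2. Control design for the linear equation

Fix such an $R_2$. Let $\mathcal F$ be the Hilbert space with norm
$$\|F\|_{\mathcal F}=\|e^RF\|_{L^2((0,T_*)\times(0,1))}.$$

**Lemma 4.2.** *There is a linear map $(y_0,F)\mapsto y$ on $H_0^1(0,1)\times\mathcal F$ such that $Py=F$ on $(0,T_*)\times(0,1)$, $y(t,0)=0$, $y(0)=y_0$, and*
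$$
\|e^{R-L^2\beta}y\|_{L^2(0,T_*;H^1)}+\sup_{0\le t<T_*}e^{R/2}\|y(t)\|_{H^1}\le C_*\big(\|y_0\|_{H^1}+\|F\|_{\mathcal F}\big).\tag{4.3}
$$
*For each $T'<T_*$, this map is bounded into $L^2(0,T';H^2)\cap H^1(0,T';L^2)$.*

*Proof.* **Step 1. Duality.** Extend $F$ by zero to $Q$. By Lemma 4.1, the functional $e^{-\Phi}P^*\phi\mapsto\iint F\phi$ is well defined and has norm at most $\|F\|_{\mathcal F}$. Let $Z$ represent it in the closure of $e^{-\Phi}P^*\mathcal T$ in $L^2(Q)$, and put $\bar y=e^{-\Phi}Z$. Then $\bar y$ is linear in $F$, and
$$
\|e^\Phi\bar y\|_{L^2(Q)}\le\|F\|_{\mathcal F},\qquad \iint\bar y\,P^*\phi=\iint F\phi\quad\forall\phi\in\mathcal T .
$$
Extend $\bar y$ and $F$ oddly, and $V$ evenly, across $x=0$. Then $P\bar y=F$ in distributions for $|x|<L$. Interior parabolic regularity gives $\bar y_t,\bar y_{xx}\in L^2_{\rm loc}$, and oddness gives $\bar y(t,0)=0$.

**Step 2. Weighted bounds.** The function $v=e^{R-L^2\beta}\bar y$ solves $v_t-v_{xx}=G$, where
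$$G=(\mu-L^2\dot\beta+q-V)v+e^{R-L^2\beta}F.$$
Step 1 and (4.2) give
$$\|\mu^{1/2}v\|_{L^2(Q)}+\|\mu^{-1/2}G\|_{L^2(Q)}\le C\|F\|_{\mathcal F}.$$

Choose smooth cutoffs $\chi$ and $\chi_1$, independent of $t$ for $t\ge0$, that vanish near $t=-t_0$ and near $x=L$. We require $\chi=1$ on the support of $\chi_1$, and $\chi_1=1$ on $[0,T_*)\times[0,1]$.

Multiply the equation by $\chi^2v$ and integrate up to a time $T'<T_*$. Dropping the nonnegative term at $T'$ and letting $T'\to T_*$, we get
$$
\iint\chi^2v_x^2\le C\iint\big(v^2+|Gv|\big)\le C\|F\|_{\mathcal F}^2 .
$$
This bounds the first term of (4.3) for $\bar y$.

Next, $\tilde v=\chi_1\mu^{-1/2}v$ has zero initial and Dirichlet data, and
$$
\tilde v_t-\tilde v_{xx}=\mu^{-1/2}\Big[\chi_1G-\tfrac{\gamma_1}2\beta\chi_1v+(\partial_t\chi_1-\partial_x^2\chi_1)v-2\partial_x\chi_1\,v_x\Big].
$$
The right side has $L^2(Q)$ norm at most $C\|F\|_{\mathcal F}$. The energy estimate for the heat equation gives the same bound for $\tilde v_t$ and $\tilde v_{xx}$ in $L^2(Q)$, and for $\sup_t\|\tilde v(t)\|_{H^1}$. In particular, by (4.2),
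$$
\|\bar y(t)\|_{H^1(0,1)}\le C\mu^{1/2}e^{L^2\beta-R}\|F\|_{\mathcal F}\le Ce^{-R/2}\|F\|_{\mathcal F}\qquad(0\le t<T_*).
$$

**Step 3. The initial state.** Reflect the restriction of $y_0-\bar y(0)$ to $(0,1)$ evenly about $x=1$. This gives $z_0\in H^1_0(0,2)$. Apply Lemma 2.3 with $W=V-q$ and control time $\min\{1,T_*/2\}$, and continue the solution $z$ by zero.

The norm of $z$ in $L^2_tH^2_x\cap H^1_tL^2_x$ is at most $C\|z_0\|_{H^1}$, and $Pz=0$ for $x<1$. The weights are bounded on its support. Thus $y=\bar y+z$, restricted to $(0,1)$, has all the stated properties. ∎

### 4.3. The nonlinear equation

*Proof of Theorem 1.2.* Choose $\rho>0$ with
$$2C_*\rho\le1,\qquad 2C_*\,c(2C_*\rho)^{1-1/L}\le1.$$
Let $\|y_0\|_{H^1}\le\rho$, and put $\mathcal B=\{F:\|F\|_{\mathcal F}\le\|y_0\|_{H^1}\}$. For $F\in\mathcal B$, set $\Lambda F=f(y)$, with $y$ given by Lemma 4.2.

Since $y(t,0)=0$, estimate (4.3) gives
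$$\|y(t)\|_\infty\le\|y(t)\|_{H^1}\le2C_*\rho\,e^{-R/2}.$$
By the last inequality in (4.2),
$$
c(\|y(t)\|_\infty)\le c(e^{-R/2})^{1/L}\,c(2C_*\rho)^{1-1/L}\le\frac{e^{-L^2\beta}}{2C_*}.
$$
Now (H$_c$) and (4.3) show that $\Lambda\mathcal B\subset\mathcal B$.

In the weak topology, $\mathcal B$ is compact, convex and metrizable. Let $F_j\rightharpoonup F$ in $\mathcal B$, and let $T'<T_*$. The corresponding solutions $y^j$ are bounded in $C([0,T'];H^1)$. By the Aubin–Lions lemma, they converge to $y$ in $L^2(0,T';H^1)$. Since $f$ is Lipschitz on bounded sets, $f(y^j)\to f(y)$ in $L^2(0,T';L^2)$. As $\Lambda F_j$ is bounded in $\mathcal F$, it follows that $\Lambda F_j\rightharpoonup\Lambda F$.

The Schauder–Tychonoff theorem provides a fixed point of $\Lambda$. It yields a solution $y\in C([0,T_*);H^1)$ of the nonlinear equation with
$$\|y(t)\|_{H^1}\le2C_*e^{-R(t)/2}\|y_0\|_{H^1}.$$

In case (i), we have $I_c(e^{-R(t)/2})=\gamma_1L^{-3}t+O(1)\ge\gamma t$ for large $t$. Hence $e^{-R(t)/2}\le CD_c(\gamma t)$ for all $t\ge0$. In case (ii), $y(t)\to0$ in $H^1$ as $t\to T_*\le T$, and we continue $y$ by zero. ∎

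## 5. Applications

### 5.1. Doubly exponential decay

*Proof of Corollary 1.3.* (i) If $I_c(0)<\infty$, apply Theorem 1.2(ii) with $T=1$. Otherwise, apply Theorem 1.2(i) with $\gamma=1/\ell^2$. Since $\omega\to\infty$, we have $\Theta(R)=o(\log R)$. Therefore $t^{-1}\log\log(1/D_c(\gamma t))\to\infty$, which gives the estimate for every $\delta$.

(ii) Choose a continuous, strictly increasing, unbounded function $h$ with $t\,h(t)\le\theta(t)$ for large $t$. Put $\gamma=9/\ell^2$. Choose a modulus $c$ such that
$$\omega(e^{th(t)})=\frac{h(t)}{2\gamma}\qquad\text{for large }t.$$
By the monotonicity of $\omega$,
$$
\Theta(e^{th(t)})\ge\frac{2\gamma\,\big(th(t)-\log R_0\big)}{h(t)}\ge\gamma t
$$
for large $t$. Thus $I_c(0)=\infty$, and $D_c(\gamma t)\ge\exp(-e^{\theta(t)})$ for large $t$. Theorem 1.1(i) completes the proof. ∎

### 5.2. A heat equation with a rank-one nonlinearity

If $c(r)=|\log r|^{-p}$ near the origin, with $p>0$, then
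$$I_c(r)=p^{-1}\log\log\log(1/r)+O(1).$$
The optimal worst-case decay is then triply exponential. If $c(r)=\exp(-(\log|\log r|)^p)$ near the origin, then $I_c(0)$ is finite exactly when $p>1$. The first family gives the following example.

**Theorem 5.1.** *Let $p>0$, and consider*
$$
y_t=y_{xx}+\frac{\|y\|}{\log^p(e+1/\|y\|)}\;x,\qquad y(t,0)=u(t),\quad y(t,1)=0,
$$
*where the nonlinear term is zero at $y=0$. This term is $C^1$ and globally Lipschitz on $L^2(0,1)$, and the linearization at zero is the heat equation. The system is locally rapidly stabilizable, but no trajectory with $y_0\ne0$ reaches zero in finite time.*

*Proof.* Put $c(s)=\log^{-p}(e+1/s)$, so that $I_c(0)=\infty$. The derivative of $s\,c(s)$ is bounded and tends to zero at the origin. This gives the stated regularity and (H$_c$). Rapid stabilization then follows from [17, Theorem 1.1], with $a=1$, $b=-1$ and $q=1$.

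The equation also has the form (2.1) with $V=0$ and $q=0$. In that case $\varphi_n=\sqrt2\sin(n\pi x)$, $k_n=n\pi$ and $g=x/\sqrt2$. The nonlinearity is thus $f^\flat$ with $\zeta(s)=\sqrt2\,s\,c(s)$. Sections 3.2 and 3.3 use only that $\zeta\ge0$, $\zeta(0)=0$ and (3.1), all of which hold for this function. Hence the proof of Theorem 1.1(ii) applies. ∎

## Appendix: Proof of Lemma 3.1

**Step 1. Gaussian bounds.** For $k>0$ and $z=k^2/K^2$, we have $\psi(k)=Rz(1-\log z)$. The inequality $\log\sqrt z\ge1-1/\sqrt z$ gives $z\log z-z+1\ge(\sqrt z-1)^2$. Therefore
$$\psi(k)\le R-\frac{(k-K)^2}{8\beta}.$$
Together with (2.2), this proves the first estimate in (3.4). Each unit interval contains a bounded number of the $k_n$, so
$$\sum_n|k_n-K|^jm_n\le C\beta^{(j+1)/2}e^R,\qquad j=0,1,2.$$
This gives the rest of (3.4), and also
$$\sum_n|k_n^2-K^2|\,m_n\le CK\beta e^R.\tag{A.1}$$

The function $\psi$ is holomorphic in $\operatorname{Re}k>0$, with
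$$\psi(K)=R,\qquad\psi'(K)=0,\qquad\psi''(K)=-\frac1{2\beta},\qquad\psi'''(k)=-\frac1{2\beta k}.$$
Since $K\ge\beta^{5/2}$, Taylor's formula gives
$$
\psi(k)=R-\frac{(k-K)^2}{4\beta}+O(1)\qquad\text{for complex }k\text{ with }|k-K|\le6\beta.\tag{A.2}
$$
By Lemma 2.2, some $k_{n_*}$ lies within $\pi$ of $K$. Then (A.2) and (2.2) give $m_{n_*}\ge e^R/C$.

**Step 2. Cancellation.** Let $\Gamma$ be a rectangle around $K$ with horizontal sides on $\operatorname{Im}k=\pm2\beta$. Place its vertical sides at abscissae in $\pi(\mathbb Z+\frac12)$ whose distances from $K$ lie in $[4\beta,5\beta]$.

On $\Gamma$ we have $|k-K|\le6\beta$. Lemma 2.2 also gives $|E(k)|\ge e^{|\operatorname{Im}k|}/4$ there. Writing $k-K=s+i\nu$, we obtain from (A.2)
$$
\Big|\frac{e^{\psi(k)}}{E(k)}\Big|\le C\exp\Big(R+\frac{\nu^2-s^2}{4\beta}-|\nu|\Big)\le Ce^{R-\beta}\qquad\text{on }\Gamma .
$$
The length of $\Gamma$ is at most $C\beta$, and $|k^2-K^2|\le CK\beta$ on it. By (2.2), the residue of $e^\psi/E$ at $k_n$ is $-s_nm_n$.

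For $j=0,1$, apply the residue theorem to $(k^2-K^2)^je^{\psi}/E$. The $k_n$ outside $\Gamma$ satisfy $|k_n-K|\ge4\beta$, so (3.4) gives $m_n\le Ce^{R-|k_n-K|/2}$ for them. Their total contribution to the sum below is at most $C(K\beta)^je^{R-2\beta}$. Hence
$$
\Big|\sum_ns_n(k_n^2-K^2)^jm_n\Big|\le C\beta(K\beta)^je^{R-\beta},\qquad j=0,1.\tag{A.3}
$$

Since $\sum_nm_n\ge e^R/C$, the case $j=0$ gives $|\eta|\le C\beta e^{-\beta}$. Finally, (3.3) gives
$$\dot\eta\sum_nm_n=\sum_n(s_n-\eta)(k_n^2-K^2)m_n .$$
By (A.1) and (A.3), it follows that $|\dot\eta|\le CK\beta^2e^{-\beta}$. This proves (3.5). ∎
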